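# Worst-Case Unpredictability of Learning Curves for High Dimension, Low Sample Size Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

When observations are expensive, a pilot sample is used to forecast how a classifier would perform with more data. We show that for the support vector machine and distance weighted discrimination, no forecast can be valid for all populations, even if the sample is to grow by only one per cent. The asymptotics let sample size and dimension diverge, the dimension faster. For specially constructed populations, the error rate approximates any prescribed values on finitely many separated ranges of sample size. A sample falling short of a range by a fixed proportion carries asymptotically no information about the value there. This holds when the distribution of the unlabelled data is known, and for every hyperplane whose criterion is within a small fixed proportion of the optimum. For the support vector machine, the whole sample can be kept within any given tolerance of a regular simplex. The proof makes the classifier act as the decoder of an error-correcting code.

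## 1 Introduction

High Dimension, Low Sample Size (HDLSS) data arise when each measurement is costly, as in gene expression and imaging studies. A basic question in such work is therefore what would be gained by collecting more cases. For discrimination, this concerns the *learning curve*, that is, the error rate as a function of the size of the training sample.

Hall, Marron and Neeman (2005) obtained a simple answer when the dimension $d$ diverges and the sample sizes are fixed. Under moment and mixing conditions, each rescaled class approaches a regular simplex. With class sizes $n_1$ and $n_2$, the basic support vector machine (SVM) is then asymptotically perfect if $\mu^2>|\sigma^2/n_1-\tau^2/n_2|$, and degenerate if the inequality is reversed. Here $\mu^2$, $\sigma^2$ and $\tau^2$ are average squared mean differences and average variances. A similar threshold governs distance weighted discrimination (DWD; Marron, Todd and Ahn, 2007). The three parameters can be read from the edge lengths of a small pilot sample, which thus reveals the behaviour at larger sizes. See Ahn et al. (2007) and Aoshima et al. (2018) for developments of this geometry.

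We ask whether any such predictability survives without a model for the population. In practice one fits a parametric curve or a parametric model (Mukherjee et al., 2003; Dobbin and Simon, 2007; Viering and Loog, 2023). There are reasons to hope for more. Kong and Valiant (2018) showed, under distributional conditions, that the accuracy of the best linear predictor can be estimated from far fewer observations than are needed to learn it. The number of unseen species can be extrapolated from $n$ observations to any $o(n\log n)$, with no conditions at all (Orlitsky, Suresh and Wu, 2016).

For SVM and DWD the answer is negative. Theorem 1 constructs populations, with $d/n\to\infty$, whose learning curves beyond the pilot size $n$ approximate any prescribed step function outside short transition ranges. The pilot sample has asymptotically the same law whichever step function is chosen. Theorem 2 shows that a sample whose size is a small constant fraction of the inverse squared margin cannot, in general, distinguish separable classes from classes on which no linear rule has non-trivial hinge risk. Both are worst-case statements.

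Earlier negative results are of different kinds.

- Learning curves need not be monotone (Loog, Viering and Mey, 2019), and regression risk can be shaped freely as a function of dimension (Chen et al., 2021). Caballero et al. (2026) illustrate the difficulty of fitting a curve past a sharp break. These findings leave open a forecast that uses the pilot observations themselves.
- Kong and Valiant (2018) give a lower bound linear in $d$ for least squares, when covariance and coefficients are unrestricted. Blais, Ferreira Pinto and Harms (2021) and Chen et al. (2026) study the testing of halfspaces in terms of dimension. These results concern the best rule in a class, and give orders of magnitude.

Theorem 1 concerns the classifier actually fitted, and any ratio of sample sizes exceeding one.

Several ingredients are borrowed. They are wire-tap coding (Wyner, 1975), approximation of channel outputs (Han and Verdú, 1993), concatenation (Forney, 1966), polynomial secret sharing (A. Shamir, 1979), and decoding by linear programming (Feldman, Wainwright and Karger, 2005). Iterated secret sharing was used for property testing bounds by Ben-Eliezer et al. (2020). Gärtner, Jaggi and Maria (2012) embedded a polytope in an SVM to make its regularization path long. The new step here is to place a complete decoder inside a standard classifier, using independent observations whose norms stay bounded.

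Section 2 explains the idea in the Gaussian case. Section 3 sets up the construction, and Section 4 states and discusses the theorems. Proofs are in Section 5.

## 2 The Gaussian Case

This section is motivation only. Suppose that $X=Y\mu+\text{noise}$, where $Y=\pm1$ is the label and the noise is spherical Gaussian. A sample of size $tn$ has the sufficient statistic $\sum Y_iX_i$. After rescaling, this takes the form

$$S=tx+t^{1/2}\xi, \tag{1}$$

where $x$ is proportional to $\mu$ and $\xi$ is standard normal. Thus sampling is a communication channel whose capacity increases strictly with $t$. A resemblance between HDLSS geometry and Shannon's theory was noticed by Barron, in a remark recorded by Hall, Marron and Neeman (2005).

Let $x$ be a randomized encoding of a message, with rate between the capacities at $t=1$ and $t=1.01$. The smaller sample then says almost nothing about the message. The larger sample reveals it to anyone who maximizes $c^{\mathrm T}S$ over the codewords $c$.

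A hyperplane classifier can be made to carry out this maximization. Observations with small scores contribute a nearly linear term to its criterion, proportional to $-w^{\mathrm T}S$. Other observations act as inequality constraints, confining $w$ to a polytope whose vertices are codewords. The chosen vertex can then determine the classification of most new data.

The difficulty is one of size. To move the criterion by a fixed proportion, we use a code of length proportional to $n$. Its polytope must be enforced by only $O(n)$ random observations of bounded norm, while $\|w\|^2$ remains $O(n)$. The tree in Section 3 meets these requirements.

## 3 A General Geometrical Construction

Write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$.

### 3.1 Hyperplane classifiers and the noise simplex

Call $\ell:\mathbb R\to[0,\infty]$ a *loss* if it is convex, lower semicontinuous and non-increasing, with $\ell(0)>0$ and $\ell(u)\to0$ as $u\to\infty$. Given independent observations $(X_i,Y_i)$, $i\le N$, the associated classifier minimizes

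$$F(w,b)=\tfrac12\|w\|^2+\sum_{i=1}^N\ell\{Y_i(w^{\mathrm T}X_i+b)\}.$$

The main examples are as follows.

- The basic SVM has $\ell=\infty$ below 1 and $\ell=0$ otherwise.
- The soft margin SVM uses a fixed multiple of the hinge loss $(1-u)^+$.
- DWD with exponent $p$ has $\ell(u)=u^{-p}$ for $u>0$ and $\ell=\infty$ otherwise. Indeed, minimizing $F$ over the scale of $(w,b)$ gives an increasing function of the sum of inverse $p$th powers of distances to the hyperplane.
- Penalized logistic regression uses a fixed multiple of $\log(1+e^{-u})$.

For Theorem 1 we use populations of the form

$$X=(YZ,\,G)\in\mathbb R^{d-d'}\times\mathbb R^{d'}. \tag{2}$$

Here $Y$, $Z$ and $G$ are independent, $Y$ is a fair sign, $Z$ has finite support, and $G$ is normal $N(0,I/d')$. The noise vectors $G_i$ form an approximately regular simplex. Their effect is to replace $\ell$ by its Moreau envelope

$$f(u)=\min_z\{\tfrac12z^2+\ell(u+z)\}.$$

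This function is finite, convex and non-increasing, and $f'$ is 1-Lipschitz. Since $f(0)>0$ and $f(\infty)=0$, we have $\alpha\equiv-f'(0)>0$. If $\ell$ vanishes somewhere, so does $f$. Write $w=(\omega,w')$ in accordance with (2), and put

$$\tilde F(\omega,b)=\tfrac12\|\omega\|^2+\sum_{i=1}^N f(\omega^{\mathrm T}Z_i+Y_ib).$$

**Lemma 1.** *Let $N\to\infty$ and $d'/N\to\infty$, and fix $0<\kappa\le1$. With probability tending to 1, every $(w,b)$ with $F(w,b)\le(1+\kappa)\inf F$ satisfies*

$$\tilde F(\omega,b)\le\inf\tilde F+2\kappa Nf(0),\qquad \|w'\|^2\le6Nf(0).$$

For the basic SVM this is a form of the familiar equivalence between extra orthogonal coordinates and squared slack variables (Cristianini and Shawe-Taylor, 2000; O. Shamir, 2022).

### 3.2 A code on a tree

Fix a power of two $q\ge8$. Put $q_k=2^{k-1}q$, $W_0=1$ and $W_k=q_1\cdots q_k$. Given a large number $W^*$, choose $h$ with $W_h\le W^*<W_{h+1}$, and let $W=\lfloor W^*/W_h\rfloor W_h$. Then $W^*/2\le W\le W^*$.

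The tree has $W$ leaves, at level 0. A node at level $k$, for $1\le k\le h$, has $q_k$ children, indexed by the finite field $\mathbb F_{q_k}$. The root is at level $h+1$ and has $W/W_h<q_{h+1}$ children. Let $k(v)$ be the level of the node $v$, and $W_v$ the number of leaves in its subtree. Because $W_k$ grows faster than geometrically,

$$\sum_v A^{k(v)}=O(W)\quad\text{for each fixed }A>0. \tag{3}$$

Each node has a finite set of *states*. A state at level $k\le h$ carries a *symbol* in $\mathbb F_{q_{k+1}}$. A state of a non-leaf node prescribes a symbol for each child.

1. The leaves have a fixed finite set of states, in which every symbol of $\mathbb F_q$ occurs.
2. At level $k$, for $1\le k\le h$, the states are pairs $(\sigma,a)\in\mathbb F_{q_{k+1}}\times\mathbb F_{q_k}$. Such a state has symbol $\sigma$ and prescribes $a+\sigma'z+\sigma''z^2$ for child $z$. Here $\sigma\mapsto(\sigma',\sigma'')$ is a fixed injection into $\mathbb F_{q_k}^2$.
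3. The states of the root form a fixed finite set $\mathcal E$ of *messages*, embedded in $\mathbb F_{q_{h+1}}$. A message prescribes itself for every child.

A *labelling* gives every node a state, so that each non-root node has the symbol prescribed by its parent. The *random labelling with message $e$* is generated downwards from the root state $e$. Each state is chosen uniformly and independently among those with the required symbol.

**Lemma 2.** *(a) Labellings with different messages have equal symbols on at most $4W/q$ leaves.*

*(b) Suppose that, given the leaf symbols of a random labelling, the leaves emit independent observations, with law $Q_\sigma$ for symbol $\sigma$. Suppose also that $Q_\sigma\ge(1-p_0)Q$ for one probability law $Q$ and all $\sigma$, where $p_0=(4q)^{-2}$. Then the joint laws of the emissions under any two messages differ by at most $4^{-2^h}$ in total variation.*

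### 3.3 Linear description of the code

Introduce a real variable $y_{v,c}$ for each node $v$ and each of its states $c$. The *checks at $v$* are the following linear forms $g$ in $y$. First, each $y_{v,c}$ is a check. Second, if $v$ has parent $v'$, then for each symbol $\sigma$ both of

$$\pm\Big(\sum_{c\text{ has symbol }\sigma}y_{v,c}\;-\sum_{c'\text{ prescribes }\sigma\text{ for }v}y_{v',c'}\Big)$$

are checks. All checks are non-negative at the indicator vector of a labelling. Measure their violation by

$$V(y)=\sum_vW_v\sum_{g\text{ at }v}g(y)^-.$$

**Lemma 3.** *Give state $c$ of leaf $v$ a reward $r_v(c)\in[-B,B]$. Let $M(e)$ be the greatest total reward of a labelling with message $e$. Then, for every real vector $y$,*

$$\sum_{\text{leaves }v}\sum_c r_v(c)\,y_{v,c}\le\sum_{e\in\mathcal E}M(e)\,y_{\mathrm{root},e}+2BV(y).$$

There is a constant $s$, independent of $h$, such that $s4^k$ bounds each of the following at level $k$: the numbers of states and checks at a node, the number of variables in a check, and the number of checks containing a variable. For a constant $L>0$, identify $y$ with the weight vector

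$$\omega_{v,c}=L\,16^{k(v)}\,y_{v,c}.$$

Every linear form in $y$ then equals $\omega^{\mathrm T}Z$ for a unique vector $Z$. We specify data vectors by their forms, and the *norm* of a form means $\|Z\|$.

A form $8^{k(v)}g$, with $g$ a check at $v$, has norm at most $s^{1/2}/L$. A fixed form in the root variables has norm tending to zero as $h\to\infty$. By (3), the indicator of a labelling has $\|\omega\|^2=O(L^2W)$. Finally, counting and the Cauchy–Schwarz inequality give

$$\sum_v\sum_{g\text{ at }v}8^{-k(v)}W_v\le2sW,\qquad \sum_g g(y)^2\le s^2L^{-2}\|\omega\|^2. \tag{4}$$

## 4 Analysis of Discrimination Methods

### 4.1 Support vector machine and distance weighted discrimination

To sample from a *random population*, draw the population once and then take independent observations from it. The law of the sample includes both stages. The forecaster may know the whole construction, apart from the vector $e$ below and the population drawn.

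**Theorem 1.** *Fix a loss $\ell$ as in Section 3.1, a number $0<\varepsilon<1$, and disjoint compact intervals $T_1<\dots<T_J$ in $(0,\infty)$. Let $n\to\infty$ and $d/n\to\infty$. There are constants $\kappa,A>0$, independent of $n$ and $d$, and for all large $n$ random populations $P_e$ of the form (2), indexed by $e\in[0,1]^J$, with the following properties.*

*(a) The distribution of $X$ is non-random and does not depend on $e$. Also $\|Z\|\le A$. If $\ell$ vanishes somewhere, one may take $A=\varepsilon/4$.*

*(b) Suppose that $N/n\in T_j$. With probability tending to 1, every $(w,b)$ with $F(w,b)\le(1+\kappa)\inf F$ satisfies, for a new datum $(X,Y)$,*

$$\big|P_e\{Y(w^{\mathrm T}X+b)\le z\}-e_j\big|\le\varepsilon\qquad\text{for all }|z|\le\kappa.$$

*(c) Suppose that $e$ and $e'$ agree in their first $j-1$ coordinates and $N\le(1-\varepsilon)\,n\min T_j$. Then the total variation distance between the laws of samples of size $N$ from $P_e$ and $P_{e'}$ tends to zero.*

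*The limits are uniform in $e$, $e'$ and $N$.*

Taking $z=0$ in (b), the misclassification rate is within $\varepsilon$ of $e_j$. For example, let $J=1$, $T_1=[1.01,100]$ and $\varepsilon=0.001$. One choice of $e_1$ gives nearly perfect classification from $1.01n$ observations. A second gives the accuracy of a coin toss, and a third misclassifies nearly everything. A pilot sample of size $n$ cannot tell these cases apart, even with unlimited unlabelled data.

Hence, for any fixed $t>1$ and $\varepsilon>0$, every forecast from $n$ observations of the error at size $tn$ misses by at least $\frac12-\varepsilon$, with probability at least $\frac12-o(1)$, for some population. The constant forecast $\frac12$ never misses by more than $\frac12$. With several intervals, the curve can first follow a convincing power law at many sample sizes and then leave it without warning.

The effect is not caused by near ties. The constant $\kappa$ is fixed, so the conclusion survives both inexact optimization and small perturbations of the scores. Nor is it caused by rare observations that the pilot misses. An event that is unlikely to occur among $n$ observations is also unlikely among $1.01n$.

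For the basic and soft margin SVM, part (a) and the proof of Lemma 1 show that, with probability tending to 1, *all* pairwise distances in the training sample are within $\varepsilon$ of $2^{1/2}$. For DWD and logistic regression we obtain only a bounded $Z$. There is no conflict with Hall, Marron and Neeman (2005). The sample size here diverges, and a single regular simplex containing two equal classes is a marginal case, which their theorems exclude.

### 4.2 Separability with a margin

In Theorem 1 most scores are small constants. If the ratio of sample sizes may be a large constant, the hidden difference can be nearly maximal on the scale of the loss as well.

**Theorem 2.** *For each $0<\varepsilon<1$ there is a constant $A$ such that, for all large $n$, there are random populations $P_0$ and $P_1$ in dimension at most $An$ with the following properties. Both have $\|X\|\le1$ and the same non-random distribution of $X$.*

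*(a) For every realization of $P_0$, some $w$ with $\|w\|^2\le An$ satisfies $Yw^{\mathrm T}X\ge1$ almost surely.*

*(b) For every realization of $P_1$ and all $(w,b)$, we have $E\{1-Y(w^{\mathrm T}X+b)\}^+\ge1-\varepsilon$.*

*(c) The total variation distance between the laws of samples of size $n$ from $P_0$ and $P_1$ tends to zero.*

The zero rule has hinge risk 1, so under $P_1$ no linear rule improves appreciably on it. Under $P_0$, the soft margin SVM with unit cost and no intercept has $\|w\|^2\le An$ and mean training loss at most $An/(2N)$. By the Rademacher bound for linear classes (Bartlett and Mendelson, 2002), its expected hinge risk is $O\{(An/N)^{1/2}\}$ for $N\ge An$. This is below $\varepsilon$ at a constant multiple of $n$.

Thus, in the worst case, finding out whether the SVM will succeed takes the same order of sample size as training it. Kong and Valiant (2018) asked how far estimation of learnability extends to other losses. Theorem 2 shows that for the hinge loss, bounded data, a margin and a known distribution of $X$ are not enough to save more than a constant factor.

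## 5 Technical Details

### 5.1 Proofs of Lemmas 1–3

*Lemma 1.* The singular values of an $N\times d'$ standard Gaussian matrix lie within $N^{1/2}+u$ of $d'^{1/2}$, with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Hence, with probability tending to 1, the Gram matrix of the $G_i$ is $I+o(1)$ in operator norm.

On that event, the vector $z=(Y_iw'^{\mathrm T}G_i)_{i\le N}$ satisfies $\|z\|^2\le\{1+o(1)\}\|w'\|^2$. Conversely, every $z\in\mathbb R^N$ arises from some $w'$ with $\|w'\|^2\le\{1+o(1)\}\|z\|^2$. Since losses are non-negative,

$$\tilde F(\omega,b)\le\{1+o(1)\}F(w,b),\qquad \inf F\le\{1+o(1)\}\inf\tilde F.$$

Now use $\inf\tilde F\le Nf(0)$ and $\|w'\|^2\le2F(w,b)$. ∎

*Lemma 2.* If two labellings have different symbols at a node of level $k$, with $1\le k\le h$, their polynomials differ by a non-zero polynomial of degree at most two. They therefore agree on at most two children. Along a uniformly random downward path, the symbols ever become equal with probability at most $\sum_k2/q_k\le4/q$. This proves (a).

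For (b), generate the emissions as follows. Declare each leaf *open* independently with probability $p_0$. A closed leaf emits from $Q$, and an open leaf from $\{Q_\sigma-(1-p_0)Q\}/p_0$. Call a node at level $1,\dots,h$ open if at least two of its children are open.

Condition on the set of open leaves. We claim that the law of the emissions below a closed node does not depend on its symbol. By induction this holds for its closed children. It has at most one open child, whose symbol is uniform because $a$ is uniform. The subtrees are independent given their symbols, so the claim follows.

The probability $p_k$ that a level $k$ node is open satisfies $p_k\le q_k^2p_{k-1}^2$. As $q_kq_{k+2}=q_{k+1}^2$, this gives $q_{k+2}^2p_k\le(q_{k+1}^2p_{k-1})^2$. Also $q_2^2p_0=1/4$. So the root has an open child with probability at most $q_{h+1}p_h\le4^{-2^h}$. ∎

*Lemma 3.* Let $M_v(c)$ be the greatest reward in the subtree of $v$ when $v$ has state $c$. Let $M_v[\sigma]$ be its maximum over states with symbol $\sigma$. Both are bounded by $BW_v$ in absolute value. Let $v$ have parent $v'$, and let $\sigma_v(c')$ be the symbol that $c'$ prescribes for $v$. Then

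$$\begin{aligned}\sum_cM_v(c)y_{v,c}&\le\sum_\sigma M_v[\sigma]\sum_{c\text{ has symbol }\sigma}y_{v,c}+2BW_v\sum_cy_{v,c}^-\\ &\le\sum_{c'}M_v[\sigma_v(c')]\,y_{v',c'}+2BW_v\sum_{g\text{ at }v}g(y)^-.\end{aligned}$$

The sum of $M_v[\sigma_v(c')]$ over the children $v$ of $v'$ equals $M_{v'}(c')$. Summing the inequality over all non-root nodes therefore gives a telescoping sum, and proves the lemma. ∎

### 5.2 Codes for the leaves

We use a discrete version of (1). For $m\ge2$ and a vector $x$ with entries in $\{-1,0,1\}$, to *send $x$ at time $t$* is to generate independent Poisson counts $N_l^\pm$ with means $tm(1\pm x_lm^{-1/2})/2$. Put $S_l=m^{-1/2}(N_l^+-N_l^-)$. Then $S_l$ has mean $tx_l$ and variance $t$. For bounded $t$ its moments are bounded uniformly in $m$, and as $m\to\infty$ the vector $S$ converges in law to (1).

The next lemma adapts the classical random coding argument.

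**Lemma 4.** *Let $q=8$ and $0<t_0<t_1$. There are an integer $D$, constants $a,m_0>0$, and finite lists $\mathcal C_\sigma$ of vectors in $\{-1,1\}^D$, for $\sigma\in\mathbb F_8$, with the following properties. Let $m\ge m_0$, and send a uniformly chosen $x\in\mathcal C_\sigma$ at time $t$.*

*(a) If $t\le t_0$, the laws $Q_\sigma$ of the counts satisfy the condition of Lemma 2(b).*

*(b) If $t\ge t_1$, then $E(a-\Delta/t)^+\le a/4$, where $\Delta=x^{\mathrm T}S-\max\{c^{\mathrm T}S:c\in\mathcal C_{\sigma'},\ \sigma'\ne\sigma\}$.*

*Proof.* Start with the Gaussian channel (1), and let $Q$ be the output law for a uniform input on $\{-1,1\}^D$. The log-likelihood ratio of input $c$ against $Q$ is

$$\iota(c)=c^{\mathrm T}S-\sum_l\log\cosh S_l.$$

For the input actually sent, $\iota(x)$ is a sum of $D$ independent, identically distributed terms of finite variance. Their mean is $I(t)=t-E\log\cosh(t+t^{1/2}\xi_1)$. Gaussian integration by parts gives

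$$I'(t)=\tfrac12E\{1-\tanh(t+t^{1/2}\xi_1)\}^2>0.$$

Choose $I(t_0)<I_1<I_2<I(t_1)$. Fill each list with $\lceil e^{I_2D}\rceil$ independent uniform vectors.

At time $t_0$, the density $dQ_\sigma/dQ$ is the average of $e^{\iota(c)}$ over the list. Split each term according to whether $\iota(c)>I_1D$. Bound the upper part by its mean, and the lower part by its variance given $S$. Averaged over the lists, this gives

$$E\|Q_\sigma-Q\|_1\le2P\{\iota(x)>I_1D\}+e^{(I_1-I_2)D/2}\to0\qquad(D\to\infty).$$

At time $t_1$, a vector $c$ from another list is independent of $S$, so $Ee^{\iota(c)}=1$. Markov's inequality and a union bound give $E\{\max_c\iota(c)-I_2D\}^+=O(1)$. With $a=\{I(t_1)-I_2\}D/t_1$, it follows that

$$E(at_1-\Delta)^+\le E\{I(t_1)D-\iota(x)\}^++O(1)=O(D^{1/2})=o(a).$$

For large $D$ we can therefore fix lists such that all pairwise total variation distances at $t_0$ are below $p_0/16$, and $E(a-\Delta/t_1)^+\le a/5$ at $t_1$ for every $\sigma$.

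Now let $m\to\infty$. Relative to sending zero, the log-likelihood ratio of $c$ in the Poisson model is $c^{\mathrm T}S-tD/2+o_p(1)$. The finitely many likelihood ratios converge jointly in law to their Gaussian counterparts. They and their limits have mean one, so they are uniformly integrable. Hence the total variation distances converge, and are below $p_0/8$ for large $m$. The measure $\min_\sigma Q_\sigma$ then has mass at least $1-p_0$. This proves (a) at $t_0$, and thinning the counts extends it to smaller $t$.

Part (b) at $t_1$ follows for large $m$ from convergence in law and bounded second moments. For $t>t_1$, obtain the counts at time $t_1$ by thinning. Then $S(t_1)/t_1$ has conditional mean $S(t)/t$. As $(a-\Delta/t)^+$ is a convex function of $S/t$, Jensen's inequality completes the proof. ∎

### 5.3 The populations in Theorem 1

The number $n$ serves only as a scale, so we may replace it by a constant multiple and assume that $T_1\subset[2,\infty)$. Let $R=\lceil5/\varepsilon\rceil$ and $\mathcal E=\{0,1/R,\dots,1\}$. Round each $e_j$ down to $\mathcal E$, which changes it by at most $1/R$.

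Take $J$ trees with $q=8$, on disjoint sets of variables, and with $W^*=\gamma n$ for a small constant $\gamma$. Let $V$ denote the sum of their violations. Write $y_{j,e}$ for the root variables of tree $j$, and put

$$\theta=\sum_{j,e}y_{j,e},\qquad\phi=\sum_{j,e}e\,y_{j,e}.$$

*Leaf states.* For tree $j$, apply Lemma 4 with $t_1=\min T_j$ and $t_0=(1-\varepsilon/2)t_1$. The leaf states with symbol $\sigma$ are the vectors $c=(x,\pm A_j,A_j')$, for $x\in\mathcal C_\sigma$. The last two coordinates will select tree $j$ when $N/n\in T_j$.

To choose them, let $H$ bound $E\sum_{l\le D}|S_l|$ for all $J$ codes, all $m$ and all $t\le\max T_J$. Take $A_j\ge0$ and $A_j'$ so that $\Gamma_j(t)=A_j(2t/\pi)^{1/2}+A_j't$ satisfies

$$\Gamma_j(t)\ge\Gamma_{j'}(t)+2H+3\qquad(t\in T_j,\ j'\ne j). \tag{5}$$

This is possible because $t^{-1/2}\Gamma_j(t)$ is affine in $t^{1/2}$. Use the pieces of a convex piecewise linear function with one kink in each gap between the intervals. Multiply them by a large constant, and add a common constant to make every $A_j$ non-negative.

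Independently for each $j$, draw the random labelling of tree $j$ with message $e_j$. If leaf $v$ receives the state $(x,\pm A_j,A_j')$, put $x_v=(x,0,1)$.

*The law of $Z$.* Since $f'$ is Lipschitz, non-decreasing and non-constant, there is $u_0\ne0$ at which $f''(u_0)$ exists and is positive. Necessarily $f'(u_0)<0$. Choose $u_1$ of the opposite sign with $f'(u_1)<0$. Then choose $\pi_0,\pi_1>0$ with

$$\pi_0+\pi_1=1/R,\qquad\pi_0u_0f'(u_0)+\pi_1u_1f'(u_1)=0. \tag{6}$$

The vector $Z$ takes four kinds of value, specified as linear forms.

1. *Channel points.* For each leaf $v$ and coordinate $l$, the forms $\pm\beta m^{-1/2}\sum_cc_l\,y_{v,c}$ have probabilities $m(1\pm x_{v,l}m^{-1/2})/(2n)$.
2. *Check points.* For each check $g$ at each node $v$, the form $U\theta+\Lambda8^{k(v)}g$ has probability $m8^{-k(v)}W_v/n$.
3. *Anchor points.* The forms $u_0\theta$ and $u_1\theta$ have probabilities $\pi_0$ and $\pi_1$.
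4. *Ordinary points.* The remaining probability goes to $\rho\zeta(\tau\theta-\phi)$, where $\rho=\rho_0(\beta W/n)^{1/2}$. Here $\tau$ is uniform on $\{(i-\frac12)/R:1\le i\le R\}$. Independently, $\zeta$ equals $1-R$ with probability $1/R$ and equals 1 otherwise, so that $E\zeta=0$.

In a sample of Poisson size with mean $tn$, the channel counts at leaf $v$ are exactly those obtained by sending $x_v$ at time $t$. Let $S_v$ be the corresponding vector, and define rewards $r_v(c)=c^{\mathrm T}S_v$. Write $\|r_v\|$ for the Euclidean norm over states.

Call a check at $v$ *scarce* if its point occurs fewer than $m8^{-k(v)}W_v$ times. Put

$$\Xi=\sum_v\ \sum_{\text{scarce }g\text{ at }v}W_v^2.$$

For $t\ge2$, the Poisson lower tail bound shows that a check is scarce with probability at most $\exp(-m8^{-k(v)}W_v/4)$. Using $e^{-z}\le24z^{-4}$ and (3), we obtain

$$E\,\Xi+\operatorname{var}\Xi\le Cm^{-4}W. \tag{7}$$

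*Choice of constants.* From here on, $C,c_0,c_1,\dots$ and $\rho_0$ are positive constants depending only on $\ell$, $\varepsilon$, the intervals and the leaf states. The value of $\rho_0$ is fixed in Section 5.4. The other constants are chosen in the following order.

First take $\beta\in(0,1)$ small, and set $L=\beta$.

Second, take $B\ge1$ so large that

$$J\,E\{\|r_v\|^21(\|r_v\|>B)\}\le\beta^2/2$$

for all leaves, symbols, $m$ and $t\le\max T_J$. Bounded fourth moments permit this. Put $K=6\alpha\beta B$.

Third, require $m$ to be so large that:

- Lemma 4 applies to every tree;
- $E\,\Xi\le\beta^4W/(2K^2)$, as (7) allows;
- channel points have norm at most $\varepsilon/4$;
- for a leaf $v$ of tree $j$, the mean of $A_j|S_{v,D+1}|+A_j'S_{v,D+2}$ is within $\frac12$ of $\Gamma_j(t)$ for $2\le t\le\max T_J$.

Subject to this, choose $m$, $U>0$ and $\Lambda>0$ so that

$$mf(U)\le\beta^2,\qquad mf(U+\Lambda z)\ge Kz^--\beta^2\quad\text{for all real }z. \tag{8}$$

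By convexity and non-negativity of $f$, the second inequality holds whenever $m\Lambda|f'(U-\Lambda\beta^2/K)|\ge K$. In general, we fix $m$, then take $U$ large, and then take $\Lambda$ large. If $f$ vanishes somewhere, we instead let $U$ be its smallest zero and put $\Lambda=\varepsilon L/(8s^{1/2})$. Then $f'(U-\Lambda\beta^2/K)<0$, and any sufficiently large $m$ will do.

Last, take $\gamma\in(0,1)$ small. By (4), channel and check points have total probability at most $Cm\gamma$, which we make at most $1/R$. So ordinary points have probability at least $1-2/R$. By (3), $Z$ has dimension $O(n)$, and hence $d'/n\to\infty$.

*Proof of part (a).* Channel points have norm at most $\varepsilon/4$. Check points have norm at most $\Lambda s^{1/2}/L+o(1)$, and the other points have norm $o(1)$. This gives both bounds on $\|Z\|$. The labellings affect only the way in which probability is divided between a channel point and its negative. They therefore do not affect the law of $YZ$.

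*Proof of part (c).* Take a sample of Poisson size with mean $tn$, where $t=(1-\varepsilon/2)\min T_j$. It contains at least $N$ observations with probability tending to 1, so it suffices to compare such samples. The channel counts of the different trees, and the remaining counts, are independent. Only the channel counts of trees $j,\dots,J$ can have different laws under $e$ and $e'$. By Lemmas 4(a) and 2(b), the total variation distance is at most $J4^{-2^h}$, which tends to zero. The labels and noise vectors are independent of these counts and add no information.

### 5.4 Derivation of the error rates

We prove Theorem 1(b). Fix $j$, and let $t=N/n\in T_j$. Let $M(j',e)$ be the greatest total reward of a labelling of tree $j'$ with message $e$.

*Step 1: properties of the sample.* With probability tending to 1, all of the following hold.

(i) There are at most $CmW$ channel and check observations.

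(ii) $\sum_v\|r_v\|^21(\|r_v\|>B)\le\beta^2W$, and $\Xi\le\beta^4W/K^2$.

(iii) For each type of anchor or ordinary point, and each label, the count is within $n^{0.9}$ of its mean.

(iv) $M(j,e_j)-M(j',e)\ge2c_0W$ for all $(j',e)\ne(j,e_j)$.

A Poisson variable with mean $N$ equals $N$ with probability of order $n^{-1/2}$. It therefore suffices to bound the failure probabilities by $o(n^{-1/2})$ for a sample of Poisson size. Condition on the leaf symbols. Each sum used in this step then has independent terms and variance $O(n)$, and $W\ge\gamma n/2$. Chebyshev's inequality gives failure probabilities $O(n^{-0.8})$, uniformly in $t$ and $e$. This proves (i)–(iii).

For (iv), first let $j'=j$ and $e\ne e_j$. Compare any labelling with message $e$ against the labelling that keeps the true symbols and uses the best state for that symbol at each leaf. By Lemma 2(a), the former has a wrong symbol on at least $W/2$ leaves. It loses at least $\Delta_v$ at each such leaf, where $\Delta_v$ is as in Lemma 4, and it gains nothing elsewhere. By Lemma 4(b), outside an event of probability $O(n^{-1})$,

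$$M(j,e_j)-M(j,e)\ge t\Big\{\frac{aW}2-\sum_v\Big(a-\frac{\Delta_v}t\Big)^+\Big\}\ge\frac{taW}{6}.$$

To compare different trees, note that the first $D$ coordinates contribute at most $\sum_v\sum_{l\le D}|S_{v,l}|$ to the reward in absolute value. The last two contribute $\sum_v(A_{j'}|S_{v,D+1}|+A'_{j'}S_{v,D+2})$ at the maximum. So, outside an event of probability $O(n^{-1})$,

$$|M(j',e)-W\Gamma_{j'}(t)|\le(H+1)W\quad\text{for all }j',e.$$

By (5), the gap is at least $W$ when $j'\ne j$. This proves (iv).

*Step 2: a comparison point.* Put $\bar r_v=r_v1(\|r_v\|\le B)$, and define $\bar M$ from these rewards. By (ii), $|\bar M-M|\le\beta^2W$. For small $\beta$, property (iv) thus holds for $\bar M$ with gap $c_0W$. Write $\bar M^\circ=\bar M(j,e_j)$.

On tree $j$, let $y^\circ$ be the indicator of a labelling with message $e_j$ that attains $\bar M^\circ$. On the other trees let it be zero. At $y^\circ$ all checks are non-negative, $\theta=1$ and $\phi=e_j$. The corresponding weight vector satisfies $\|\omega^\circ\|^2\le C\beta^2W$.

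For arbitrary $(\omega,b)$ put

$$\eta=|\theta-1|+|b|,\qquad\delta=\sum_{(j',e)\ne(j,e_j)}|y_{j',e}|.$$

Then $|\phi-e_j|\le\eta+\delta$. We bound from below the contribution of each kind of observation to $\tilde F(\omega,b)-\tilde F(\omega^\circ,0)$. The letter $C_*$ denotes constants that may depend on all the parameters except $\gamma$ and $n$.

*Step 3: channel points.* Each difference $\bar M^\circ-\bar M(j',e)$, for $(j',e)\ne(j,e_j)$, lies between $c_0W$ and $2BW$. Also $W\sum y_{j',e}^-\le V(y)$. Applying Lemma 3 to each tree, and writing each root variable as $|y|-2y^-$, gives

$$\sum_{v,c}\bar r_v(c)y_{v,c}\le\bar M^\circ+BW\eta-c_0W\delta+6BV(y).$$

By (ii) and $L=\beta$, replacing $\bar r$ by $r$ changes the left side by at most $W^{1/2}\|\omega\|$. At $y^\circ$, the untruncated total reward is at least $\bar M^\circ-\beta^2W$.

The forms of the observed channel points sum to $\beta\sum r_v(c)y_{v,c}$. At $(\omega,b)$ use $f(u)\ge f(0)-\alpha u$. At $(\omega^\circ,0)$ use $f(u)\le f(0)-\alpha u+u^2/2$, where $u^2\le C\beta^2/m$. Together with (i) and

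$$\alpha\beta W^{1/2}\|\omega\|\le\tfrac14\|\omega\|^2+\alpha^2\beta^2W,$$

these show that the contribution is at least

$$\alpha\beta c_0W\delta-KV(y)-\tfrac14\|\omega\|^2-C_*W\eta-C\beta^2W. \tag{9}$$

*Step 4: check points.* At $(\omega^\circ,0)$ each has loss at most $f(U)\le\beta^2/m$. By (8), its loss at $(\omega,b)$ is at least

$$m^{-1}\{K8^{k(v)}g(y)^--C_*\eta-\beta^2\}.$$

For a check that is not scarce, the first of these terms sums over its observations to at least $KW_vg(y)^-$. For the scarce checks, (4) and (ii) give

$$K\sum_{\text{scarce}}W_vg(y)^-\le K\,\Xi^{1/2}sL^{-1}\|\omega\|\le s\beta W^{1/2}\|\omega\|\le\tfrac14\|\omega\|^2+s^2\beta^2W.$$

Using (i), the contribution is therefore at least

$$KV(y)-\tfrac14\|\omega\|^2-C_*W\eta-C\beta^2W. \tag{10}$$

*Step 5: anchor points.* Let $\psi(z)=\min(z^2,|z|)$. Convexity and $f''(u_0)>0$ imply

$$f(u_0+z)-f(u_0)-f'(u_0)z\ge c_1\psi(z)\quad\text{for all }z.$$

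At $u_1$ use the tangent line. By (6), (iii) and the symmetry of the labels, the linear terms sum to $o(n)\eta$. Each label occurs with the form $u_0\theta$ at least $\pi_0n/2$ times. For one of the labels, $|u_0(\theta-1)+Yb|=|u_0||\theta-1|+|b|$. The contribution is therefore at least

$$c_2n\psi(\eta)-o(n)\eta. \tag{11}$$

*Step 6: ordinary points.* At $(\omega^\circ,0)$ the argument of $f$ is $u^\circ=\rho\zeta(\tau-e_j)$. By convexity, the change in loss is at least

$$f'(u^\circ)\big[\rho\zeta\{\tau(\theta-1)-(\phi-e_j)\}+Yb\big].$$

Since $E\zeta=0$ and $f'$ is 1-Lipschitz, $|E\{f'(u^\circ)\zeta\mid\tau\}|\le\rho E\zeta^2$. Also $E\{f'(u^\circ)Y\}=0$. By (iii), the contribution is at least

$$-\{Cn\rho^2+o(n)\}(\eta+\delta)=-\{C\rho_0^2\beta W+o(n)\}(\eta+\delta). \tag{12}$$

This $C$ does not involve $\rho_0$. Fix $\rho_0$ so that $C\rho_0^2\le\alpha c_0/4$.

*Step 7: conclusion.* Add (9)–(12) and the change in the penalty, which is at least $\frac12\|\omega\|^2-C\beta^2W$. The terms in $V(y)$ and $\|\omega\|^2$ cancel. For large $n$, and all $(\omega,b)$,

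$$\tilde F(\omega,b)-\tilde F(\omega^\circ,0)\ge\tfrac12\alpha\beta c_0W\delta+c_2n\psi(\eta)-C_*W\eta-C\beta^2W.$$

Since $W\le\gamma n$, a small enough $\gamma$ makes $\frac12c_2n\psi(\eta)-C_*W\eta\ge-\beta^2W$ for every $\eta\ge0$. Thus

$$\tilde F(\omega,b)-\inf\tilde F\ge\tfrac12\alpha\beta c_0W\delta+\tfrac12c_2n\psi(\eta)-C\beta^2W. \tag{13}$$

Choose a constant $\kappa\in(0,1]$ such that $2\kappa Nf(0)\le\beta^2W$ and $\kappa\le\rho/(8R)$ for all the relevant $n$ and $N$. This is possible because $W\ge\gamma n/2$. If $F(w,b)\le(1+\kappa)\inf F$, then Lemma 1 and (13) give

$$\delta\le C\beta,\qquad\eta\le C\beta(W/n)^{1/2}.$$

In particular $\eta\le C\beta$ and $|b|\le C\beta^{1/2}\rho$. For a new ordinary point, therefore,

$$\big|\rho^{-1}(\omega^{\mathrm T}Z+Yb)-\zeta(\tau-e_j)\big|\le C\beta^{1/2}\le\frac1{4R},$$

provided $\beta$ was chosen small enough. The constant $C$ here does not depend on $\beta$, so the choice is not circular.

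Now $|\zeta(\tau-e_j)|\ge1/(2R)$. The remaining part of the margin is $Yw'^{\mathrm T}G$, which by Lemma 1 is normal with variance $O(n/d')\to0$. Hence, except with probability $o(1)$, the margin of an ordinary point has the sign of $\zeta(\tau-e_j)$ and exceeds $\kappa$ in absolute value.

A new point is ordinary with $\zeta=1$ with probability at least $1-3/R$. Given that, $\tau<e_j$ has probability exactly $e_j$. Allowing for the initial rounding, the discrepancy in part (b) is at most $4/R+o(1)<\varepsilon$. ∎

### 5.5 Derivation of Theorem 2

Use one tree, with a large $q$ to be chosen in terms of $\varepsilon$. Let $W^*=4n/p_0$, $L=1$ and $\mathcal E=\{0,1\}$, and let the leaf states be the symbols themselves. Fix $y_{\mathrm{root},1}=0$ by deleting that coordinate, and write $\theta=y_{\mathrm{root},0}$.

For $P_e$, draw the random labelling with message $e$. Put $X=YZ$, with $Y$ an independent fair sign. The law of $Z$ is obtained by normalizing the following weights.

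1. Each leaf $v$ has weight 1. If its symbol is $\sigma$, it produces the form $\nu_\sigma\sum_c\nu_cy_{v,c}$, where the $\nu_c$ are fresh independent fair signs.
2. Each check $g$ at $v$ gives the form $\theta+\Lambda8^{k(v)}g$, with weight $3\Lambda^{-1}8^{-k(v)}W_v$. Here $\Lambda=6s\max(q,2/\varepsilon)$.

By (4), the total weight lies between $W$ and $(1+\varepsilon/2)W$. The law of $X$ does not depend on the labelling, because $(Y\nu_\sigma\nu_c)_c$ is a uniform sign vector. The dimension is $O(n)$ by (3). The norms are bounded by a constant, so a constant rescaling gives $\|X\|\le1$.

If $e=0$, the indicator of the true labelling gives every form a value of at least 1, and has $\|\omega\|^2=O(n)$. This proves (a).

In a sample of Poisson size with mean $2n$, each leaf goes unobserved with probability at least $1-2n/W\ge1-p_0$. Lemma 2(b) then gives (c), since such a sample has at least $n$ members with probability tending to 1.

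Now let $e=1$. By convexity and the symmetry of $Y$, it suffices to prove (b) for $b=0$. For a leaf $v$ with true symbol $\sigma$, put

$$T=\sum_{c\ne\sigma}\nu_\sigma\nu_c,\qquad \chi=1\{T\le(2q/\varepsilon)^{1/2}\}.$$

Chebyshev's inequality gives $E\chi\ge1-\varepsilon/2$. Since $(1-u)^+\ge\chi(1-u)$, the mean hinge loss at this leaf is at least

$$1-\varepsilon/2-\sum_cr_v(c)y_{v,c},\qquad\text{where }r_v(c)=E(\chi\nu_\sigma\nu_c)\in[-1,1].$$

For $c\ne\sigma$, symmetry and the central limit theorem give

$$r_v(c)=-\frac{E\{T(1-\chi)\}}{q-1}\le-c_\varepsilon q^{-1/2}$$

for all large $q$, where $c_\varepsilon>0$ depends only on $\varepsilon$. By Lemma 2(a), a labelling with message 0 has the true symbol on at most $4W/q$ leaves. Thus, for large $q$,

$$-W\le M(0)\le W\{4/q-(1-4/q)\,c_\varepsilon q^{-1/2}\}\le-W/q.$$

By Lemma 3 and $W\theta^-\le V(y)$, the leaves have total weighted loss at least

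$$(1-\varepsilon/2)W+W\theta^+/q-3V(y).$$

A check point has loss at least $\Lambda8^{k(v)}g(y)^--\theta^+$. By (4), the check points have total weighted loss at least

$$3V(y)-6sW\theta^+/\Lambda\ge3V(y)-W\theta^+/q.$$

Adding the two bounds and normalizing, the hinge risk is at least $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$. ∎

## 6 Summary and Conclusions

With fixed sample sizes and weak dependence, the HDLSS behaviour of SVM and DWD reduces, outside the marginal cases, to a few estimable numbers. When the sample size also diverges and the population is unrestricted, no statistic of the pilot sample can play that role. The error rate at any fixed multiple $t>1$ of the pilot size can be close to any value in $[0,1]$, while the pilot sample has asymptotically the same law. For the SVM this happens within any given tolerance of a regular simplex.

The populations are artificial, and the constants in the construction are extreme. The results do not suggest that forecasts usually fail on real data. They show that any guarantee for sample size planning with these classifiers needs assumptions on the population beyond bounded norms and knowledge of the unlabelled distribution.

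Two questions remain open here. One is whether the near-simplex version of Theorem 1 also holds for DWD. The other is which weak dependence conditions, in the spirit of the original geometric representation, restore predictability when the sample size grows.
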